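# Periodic Embedding of Fractional Brownian Surfaces Driven by a Common Noise

Claude

*Autonomous unpublished manuscript*

A fractional Brownian surface on a bounded region can be written as a periodic Gaussian field plus a random plane, and one period serves for every grid. This article shows that no fixed period serves when two or more surfaces with different roughness exponents are driven by the same white noise. For $p$ such isotropic surfaces with distinct exponents, observed at spacing $1/n$ in a ball of diameter 1, the smallest period of an exact joint embedding is of order $(\log n)^{p-1}$ in every dimension. For correlated noises, with no component redundant, the order is $(\log n)^\kappa$, where the integer $\kappa$ is given by a rank condition. The period then stays bounded if and only if the covariance matrix of the noises is nonsingular. The lower bounds apply to every periodic extension. The matching upper bounds are existence results, and their constants are not evaluated.

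**Key Words:** Circulant embedding; Common random numbers; Multivariate random field; Unique continuation.

## 1. INTRODUCTION

Stein (2002) showed that a Gaussian field in two or three dimensions with variogram $|x|^\alpha$, $0<\alpha<2$, can be simulated exactly on a grid by the fast Fourier transform. He found compactly supported covariance functions equal to $c_0-r^\alpha+c_2r^2$ for $r\le1$, made them periodic, and removed the quadratic term by adding a random plane. His construction has the valuable property that the period does not depend on the density of the grid.

One often wants several values of $\alpha$ at once. Examples are showing how one landscape changes with its roughness, comparing estimators by common random numbers, and building multifractional fields (Benassi, Jaffard, and Roux 1997). The standard coupling is

$$Z_j(x)\propto\int_{\mathbb R^d}\frac{e^{i\xi\cdot x}-1}{|\xi|^{(d+\alpha_j)/2}}\,\mathcal W_j(d\xi),\qquad j=1,\dots,p,\tag{1.1}$$

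where the $\mathcal W_j$ are Fourier transforms of real white noises, either identical or correlated with covariance matrix $\Sigma$. Stein's simulation study treats $\alpha=0.5$, $1$ and $1.5$ one at a time. Could a single periodic embedding have produced the three surfaces together?

The answer depends on the grid. With a common noise and spacing $1/n$, these three surfaces need a period of order $(\log n)^2$, and that order suffices. The purpose of this article is to find the order of the smallest period for all exponents and all $\Sigma$.

Circulant embedding (Wood and Chan 1994; Dietrich and Newsam 1997) was extended to vector fields by Chan and Wood (1999) and studied for vector time series by Helgason, Pipiras, and Abry (2011). Amblard et al. (2010) applied it to multivariate fractional Brownian motion, and Coeurjolly and Porcu (2016) to complex-valued processes. Gneiting et al. (2006) developed Stein's idea for other scalar models, and Moreva and Schlather (2018) adapted the related cut-off method to bivariate ones. These works give algorithms and sufficient conditions for particular ways of extending a covariance function.

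Logarithmic factors also appear in the padding bounds of Graham et al. (2018) for the ordinary circulant embedding of Matérn fields. There they can be removed by a smooth cut-off (Bachmayr, Cohen, and Migliorati 2018; Bachmayr et al. 2020). The growth found here cannot be removed by any choice of extension. I know of no earlier lower or upper bound on the smallest period for (1.1) with a common noise and unequal exponents.

The obstruction is related to unique continuation. A function and a fractional Laplacian of it cannot both vanish on an open set unless the function is zero (Riesz 1938), and the stability of this property is logarithmic (Rüland and Salo 2020). Qualitative versions for several fractional powers are known as entanglement principles (Feizmohammadi and Lin 2024; Lin and Liu 2026). The proofs below rest on a quantitative estimate of this type that has the sharp power of the logarithm.

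Section 2 states the results. Section 3 discusses special cases and limitations. The proofs are in the Appendix.

## 2. THEORETICAL RESULTS

Fix $d\ge1$, exponents $\alpha_1,\dots,\alpha_p\in(0,2)$ and a real positive semidefinite $p\times p$ matrix $\Sigma$. To cover nearly singular models as well as singular ones, we give the noises the covariance matrix $\Sigma+\epsilon I$ with $0\le\epsilon\le1$. Put

$$a_j=\tfrac12(1+\alpha_j),\qquad D(u)=\operatorname{diag}(u^{-a_j}),\qquad S_\epsilon(u)=D(u)(\Sigma+\epsilon I)D(u).$$

Let $b_d$ be the area of the unit sphere in $\mathbb R^d$, and let $\Omega(r)$ be the average of $\cos(r\theta_1)$ over that sphere. With a suitable normalization, $Z=(Z_1,\dots,Z_p)^T$ has spectral density $f_\epsilon(\xi)=b_d^{-1}|\xi|^{1-d}S_\epsilon(|\xi|)$ and matrix variogram

$$\gamma_\epsilon(r)=\int_0^\infty\{1-\Omega(ur)\}S_\epsilon(u)\,du.\tag{2.1}$$

The $(j,k)$ entry of $\gamma_\epsilon(r)$ is a multiple of $r^{(\alpha_j+\alpha_k)/2}$. Throughout we assume that

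$$\Sigma z\ne0\ \text{ for every } z\neq0 \text{ supported on indices that share one exponent.}\tag{2.2}$$

This only excludes components that are zero or are linear combinations of others with the same exponent. For distinct exponents it says that every $\Sigma_{jj}$ is positive.

Let $V=\operatorname{diag}(e^{-i\pi a_j})$, and define $\kappa$ to be the least nonnegative integer for which

$$\Sigma z=\Sigma Vz=\dots=\Sigma V^\kappa z=0,\quad z\in\mathbb C^p,\qquad\text{implies}\qquad z=0.\tag{2.3}$$

In systems theory, $\kappa+1$ is called the observability index of $(\Sigma,V)$. Distinct exponents give distinct eigenvalues of $V$. Hence (2.2) and the Vandermonde determinant show that $\kappa$ is less than the number of distinct exponents. Clearly $\kappa=0$ if and only if $\Sigma$ is nonsingular.

Consider the grid $n^{-1}\mathbb Z^d$, and let $nL$ be a positive integer. An *embedding with period $L$* consists of

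- a centered stationary Gaussian field $Y$ on the grid, with values in $\mathbb R^p$ and period $L$ in each coordinate, and
- an independent centered Gaussian $p\times d$ matrix $X$,

such that the increments of $Y(x)+Xx$ over the grid points with $|x|\le\frac12$ have the same joint distribution as those of $Z$. Nothing is required at other points. Write $L(n,\epsilon)$ for the smallest period of an embedding.

Before stating the results, we describe how embeddings arise. Suppose $K(|x|)$ is a continuous covariance function on $\mathbb R^d$, with values in the real symmetric matrices, such that

$$K(r)=\begin{cases}C_0-\gamma_\epsilon(r)+C_2r^2,&0\le r\le1;\\0,&r>R,\end{cases}\tag{2.4}$$

where $R\ge1$ and $C_2$ is positive semidefinite. This is the matrix form of Stein's equation (2.1). Choose $L\in(R+1,R+2]$, give $Y$ the covariance function $\sum_{k\in\mathbb Z^d}K(|x+Lk|)$, and let the columns of $X$ be independent $N(0,2C_2)$. The result is an embedding. For a given $n$, it is enough that $K$ be positive definite on the grid.

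Below, $c$ and $C$ denote positive constants that depend only on $d$, the exponents and $\Sigma$.

**Theorem 1.** *Assume (2.2), and put $\Lambda=\log\{2+\min(n,1/\epsilon)\}$. For all $n\ge1$ and $0\le\epsilon\le1$,*

$$c\,\Lambda^\kappa\le L(n,\epsilon)\le C\,\Lambda^\kappa.$$

**Theorem 2.** *Assume (2.2). For $0<\epsilon\le1$, there is a covariance function of the form (2.4) with*

$$R\le C\{\log(2+1/\epsilon)\}^\kappa,$$

*and every covariance function of that form has $R\ge c\{\log(2+1/\epsilon)\}^\kappa$. For $\epsilon=0$, one exists if and only if $\Sigma$ is nonsingular.*

## 3. SPECIAL CASES AND LIMITATIONS

Suppose the exponents are distinct and there is a single noise, so that all entries of $\Sigma$ equal 1. Then (2.3) is a Vandermonde system and $\kappa=p-1$. Thus

$$L(n,0)\asymp(\log n)^{p-1}\qquad(n\ge2).$$

Each additional exponent costs exactly one more logarithm. In particular, feeding the same normal variables to Stein's algorithm for two values of $\alpha$ gives two exact surfaces, but on fine grids it cannot give the common-noise pair (1.1). On the other hand, once an optimal embedding has been found and factored, each exact joint realization takes $O\{n^d(\log n)^{d(p-1)+1}\}$ operations.

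For two unequal exponents and noises with correlation $\rho\in[\frac12,1]$, Theorem 1 gives

$$L\asymp\log\left[2+\min\{n,(1-\rho)^{-1}\}\right],$$

uniformly in $\rho$. So the period grows with the grid density until $n$ reaches about $(1-\rho)^{-1}$, and then levels off.

The rank of $\Sigma$ does not determine the answer. Take four distinct exponents and two independent noises. If each noise drives two surfaces, then $\kappa=1$. If one drives three surfaces and the other drives the fourth, then $\kappa=2$.

Informally, the reason for the growth is as follows. When $\Sigma$ is singular, one can form contrasts of the data in the ball, with weights of size $e^{CN}$, whose short-wave contributions cancel between the components. What remains measures the noise at wavelengths of order $N^\kappa$. The grid supports this cancellation up to $N$ of order $\log n$, and the period must be long enough to contain the corresponding waves. Lemma 1 below constructs these contrasts, and Lemma 2 shows that there are no better ones.

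The upper bounds use an extension theorem and do not give a closed form like Stein's. For given $n$ and $L$, finding an embedding is a semidefinite feasibility problem, and I make no claim about its cost. The constants are not uniform as two exponents approach each other. The lower bounds concern periodic embeddings and do not rule out other exact methods.

## APPENDIX

Write $A=\Sigma^{1/2}$ and $q=\kappa+1$. The matrix $A$ may replace $\Sigma$ in (2.2) and (2.3). Note that $\frac12<a_j<\frac32$. Inequalities between matrices refer to the positive semidefinite order, and $t=\operatorname{Im}s$ for a complex variable $s$.

A *bump* is a compactly supported function whose derivatives of order $k$ are bounded by $B_0B_1^k(k!)^{3/2}$ for some $B_0,B_1$. We use the following standard facts (Rodino 1993, chap. 1).

- Cut-off functions and probability densities that are bumps exist.
- The product of a bump and an analytic function is a bump.
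- The Fourier transform of a bump is bounded by $B_0B_2\exp(-B_3|\xi|^{2/3})$, where $B_2,B_3>0$ depend only on $B_1$ and the support.

### A.1 The Lower Bounds

**Lemma 1.** *Suppose $\kappa\ge1$. There is an even entire function $G:\mathbb C\to\mathbb C^p$ with $|G(u)|\le C\exp(C|u|^{1/q})$ such that $g(u)=AD(u)G(u)$ satisfies $|g(u)|\le Cu^{-4}$ for $u>0$ and does not vanish identically on $(0,1)$.*

*Proof.* By the minimality of $\kappa$, there is $z\neq0$ with $AV^kz=0$ for $0\le k<\kappa$. Define

$$\mathcal R(s)=e^{i\pi qs/2}A(e^{i\pi s}I-V)^{-1}z,\qquad \Theta(s)=\frac{\prod_{j}(s+2+a_j)}{\Gamma\{q(s+4)+p+2\}}.$$

The poles of $\mathcal R$ are simple and lie in the sets $2\mathbb Z-a_j$. For large $|\omega|$,

$$A(\omega I-V)^{-1}z=\sum_{k\ge\kappa}\omega^{-k-1}AV^kz=O(|\omega|^{-q}),$$

and the left side is bounded for small $|\omega|$. Hence $|\mathcal R(s)|\le Ce^{-\pi q|t|/2}$, both for $|t|\ge1$ and on the lines $\operatorname{Re}s\in2\mathbb Z$. By Stirling's formula, $|\Theta\mathcal R|\le C(1+|t|)^{-3/2}$ on $\operatorname{Re}s=-4$. Therefore

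$$g(u)=\frac1{2\pi i}\int_{\operatorname{Re}s=-4}\Theta(s)\mathcal R(s)u^s\,ds$$

is bounded by $Cu^{-4}$.

Move the line to $\operatorname{Re}s=2k-4$. By the functional equation of $\Gamma$, the new integral is at most $C(1+k)^pu^{2k-4}/(2qk)!$, which tends to 0. The zeros of $\Theta$ cancel the poles at $-2-a_j$. Summing the other residues gives $g=ADG$, where

$$G_j(u)=\zeta_jz_j\sum_{k\ge0}(-1)^{qk}\,\Theta(2k-a_j)\,u^{2k},\qquad|\zeta_j|=1/\pi.$$

The growth bound follows from $|\Theta(2k-a_j)|\le C(1+k)^p/(2qk)!$.

Finally, $G_j(0)\neq0$ whenever $z_j\ne0$. Let $a$ be the largest $a_j$ with $z_j\neq0$. As $u\downarrow0$, $u^ag(u)$ tends to $A\sum_{j:a_j=a}G_j(0)e_j$, where $e_j$ is the $j$th unit vector. This limit is nonzero by (2.2). ∎

*Proof of the lower bound in Theorem 1.* Every embedding has $L>\frac12$. Otherwise the second difference of $Z_1$ with step $L$ along an axis would vanish, whereas it has positive variance. We may therefore assume that $\kappa\ge1$ and that $\Lambda$, and hence $n$, is large.

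Let $\beta$ be an even probability density on $[-1,1]$ that is a bump, and let $\tilde\beta$ be its characteristic function. For a positive integer $N$, set $\lambda=N^\kappa$ and

$$F(u)=D(\lambda)\,G(\lambda u)\,\tilde\beta\{u/(8N)\}^N.$$

Since $G$ has order less than 1, $F$ is an even entire function of exponential type at most $1/8$. For real $u=8Nv$ we have $|\lambda u|^{1/q}=N|8v|^{1/q}$. As $q\ge2$,

$$|F(u)|\le \exp\{N(C+C|v|^{1/2}-c|v|^{2/3})\}\le e^{CN}\exp(-c|u|^{2/3}).\tag{A.1}$$

By the Paley–Wiener theorem, $F(|\xi|)=\int e^{-i\xi\cdot x}\varphi(x)\,dx$ for a smooth function $\varphi:\mathbb R^d\to\mathbb C^p$ supported in $|x|\le1/8$.

Let $\nabla$ be the forward difference quotient with step $1/n$ along the first axis. For $m=2,3$, define

$$Q_m=E\,\Big|n^{-d}\sum_{x\in n^{-1}\mathbb Z^d}(\nabla^m\varphi)(x)^TZ(x)\Big|^2.$$

These contrasts involve only points with $|x|\le\frac12$, and they annihilate affine functions. So $Z$ may be replaced by the periodic field $Y$ of any embedding.

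The symbol of $\nabla$ has modulus $\tau(\xi)=|2n\sin\{\xi_1/(2n)\}|$. The spectral measure of $Y$ is carried by $(2\pi/L)\mathbb Z^d$, where $\tau$ is either 0 or at least $4/L$. Consequently

$$Q_3\ge16L^{-2}Q_2.\tag{A.2}$$

We now compute $Q_m$ from $Z$. By Poisson summation,

$$Q_m=\int\tau^{2m}F_n^*f_\epsilon F_n\,d\xi,\qquad F_n(\xi)=\sum_{k\in\mathbb Z^d}F(|\xi+2\pi nk|).$$

Let $\mathcal B=[-\pi n,\pi n]^d$ and $\alpha_*=\min_j\alpha_j$. The bound (A.1) has three consequences.

- We have $\tau^{2m}|F_n|^2\le e^{CN}$ everywhere, so the integral outside $\mathcal B$ is at most $e^{CN}n^{-\alpha_*}$.
- On $\mathcal B$, replacing $F_n(\xi)$ by $F(|\xi|)$ changes the integral by at most $e^{CN}n^6\exp(-cn^{2/3})$.
- Replacing $f_\epsilon$ by $f_0$ then changes it by at most $\epsilon e^{CN}$.

Take $N=\lfloor\delta\Lambda\rfloor$ with $\delta$ a small constant, so that the total error is at most $e^{-N}$. Since $D(u)D(\lambda)=D(\lambda u)$,

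$$Q_m=b_d^{-1}\int_{\mathcal B}\tau^{2m}\,|g(\lambda|\xi|)|^2\,\tilde\beta\{|\xi|/(8N)\}^{2N}|\xi|^{1-d}\,d\xi+O(e^{-N}).$$

We have $\tau\le|\xi|$ and $|\tilde\beta|\le1$, and $\int_0^\infty u^6|g(u)|^2du$ is finite. Thus $Q_3\le C\lambda^{-7}$. On $|\xi|\le1/\lambda$ we have $\tau\ge2|\xi_1|/\pi$ and $\tilde\beta^{2N}\ge\frac12$, so $Q_2\ge c\lambda^{-5}$. Now (A.2) gives $L\ge c\lambda\ge c\Lambda^\kappa$. ∎

A function of the form (2.4) gives an embedding with $L\le3R$ for every $n$. Letting $n\to\infty$ proves the lower bound in Theorem 2, and also the nonexistence assertion for $\epsilon=0$.

### A.2 An Inequality for Exponential Sums

Let $w(u)=u^2/(1+u^2)$. For a real positive semidefinite matrix $\Xi$ and $F:\mathbb R\to\mathbb C^p$, define

$$\|F\|_\Xi^2=\int_{-\infty}^\infty w(u)\,F(u)^*D(|u|)\,\Xi\,D(|u|)F(u)\,du.$$

Here and in Section A.3 we take $0<\epsilon\le1$, and also allow $\epsilon=0$ when $\kappa=0$. A zeroth power is read as 1.

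**Lemma 2.** *There are a constant $B>0$, independent of $\epsilon$, and a number $\ell\in(0,1]$ with $\ell\ge c\{\log(2+1/\epsilon)\}^{-\kappa}$ for which the following holds. Every finite sum $F(u)=\sum_k h_ke^{iux_k}$ with $h_k\in\mathbb C^p$ and $x_k\in[-\ell,\ell]$ satisfies*

$$|F(u)|^2\le C\exp(B|u|^{1/2})\,\|F\|^2_{\Sigma+\epsilon I},\qquad u\in\mathbb R.$$

The proof bounds Taylor coefficients by a contour integral, in the spirit of the classical inequalities for Müntz polynomials (Borwein and Erdélyi 1995). Feizmohammadi and Lin (2024) also separated different powers through the poles of a Mellin transform.

*Proof. Step 1.* For any $\ell\le1$,

$$|F(u)|\le C(1+|u|)^2e^{\ell|\operatorname{Im}u|}\|F\|_I,\qquad u\in\mathbb C.\tag{A.3}$$

Indeed, $w(u)|u|^{-2a_j}\ge u^2(1+u^2)^{-3}$ on the real line. So $uF(u)e^{i\ell u}(u+i)^{-3}$ has norm at most $\|F\|_I$ in the Hardy space $H^2$ of the upper half-plane. This gives (A.3) for $\operatorname{Im}u\ge1$, and the region $\operatorname{Im}u\le-1$ is symmetric. In the remaining strip, apply the maximum principle to the bounded function $F(u)(u+2i)^{-2}$.

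If $\kappa=0$, then $\|F\|_I\le C\|F\|_\Sigma$, and the lemma follows with $\ell=1$. Assume from now on that $\kappa\ge1$.

*Step 2.* Set

$$N=4+\lceil\log(1/\epsilon)\rceil,\qquad T=(MN)^q,\qquad\ell=N/T=M^{-q}N^{-\kappa}.$$

The constant $M\ge1$ is fixed in Step 3, and until then $C$ does not depend on it. The even and odd parts of $F$ are orthogonal for every $\|\cdot\|_\Xi$. We may therefore assume that $F(-u)=(-1)^\iota F(u)$ with $\iota\in\{0,1\}$. Write

$$\tilde F(u)=F(u)e^{-Nu^2/T^2}=\sum_{k\equiv\iota\ (\mathrm{mod}\ 2)}c_ku^k,\qquad \mathcal E=T^2e^{6N}\|F\|_I.$$

By (A.3) and Cauchy's estimate on $|u|=2T$,

$$|c_k|\le C\mathcal E(2T)^{-k}.\tag{A.4}$$

Also, (A.3) gives $|\tilde F(u)|\le C|u|^2e^N\|F\|_I$ on the rays $\arg u=\pm\pi/8$, $|u|\ge T$.

For $\operatorname{Re}s<-3/2$, let

$$\mathcal M(s)=\int_0^\infty D(u)\tilde F(u)u^{-s-1}du.$$

We can rotate the path to $\arg u=\theta=\pm\pi/8$, because $\tilde F$ decays like a Gaussian in that sector. This gives

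$$\mathcal M_j(s)=\sum_kc_{k,j}\frac{(Te^{i\theta})^{k-a_j-s}}{k-a_j-s}+\int_{Te^{i\theta}}^{\infty e^{i\theta}}\tilde F_j(u)u^{-a_j-s-1}du.$$

So $\mathcal M_j$ is meromorphic, with at most simple poles at $k-a_j$ and residues $-c_{k,j}$. Choosing $\theta$ with sign opposite to $t$ shows that $\mathcal M(s)=O(e^{-\pi|t|/8})$ as $|t|\to\infty$ in any vertical strip.

Let $\sigma\in\{N,N+1\}$ have the parity of $\iota$. The line $\operatorname{Re}s=\sigma$ is at distance at least $\frac12$ from the poles. On it, the same formula gives

$$|\mathcal M(s)|\le C\mathcal E\,T^{-\sigma}e^{-\pi|t|/8}.\tag{A.5}$$

*Step 3.* Fix $j$, and fix $k\le N$ with the parity of $\iota$. Put $s_0=k-a_j$. By (2.3), there are row vectors $y_0,\dots,y_\kappa$ with $\sum_ly_lAV^l=e_j^T$. With $\omega=e^{i\pi(s-\iota)}$, define

$$y(s)=e^{-i\pi q(s-\iota)/2}(\omega-V_{jj})\sum_{l=0}^\kappa y_l\omega^l,\qquad\Phi(s)=\frac{\Gamma\{q(s+3)\}}{(s+3)^{3q+2}},\qquad P(s)=\frac{\Phi(s)y(s)}{s-s_0}.$$

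We have $|y(s)|\le Ce^{\pi q|t|/2}$ and $y(s_0)=0$. By the maximum principle, the entire function $y(s)/(s-s_0)$ obeys a bound of the same form, uniformly in $k$. Hence $P$ is analytic for $\operatorname{Re}s>-3$, and Stirling's formula gives

$$|P(s)|\le C(1+|t|)^{-2},\qquad-2\le\operatorname{Re}s\le0.\tag{A.6}$$

At a pole of $\mathcal M_m$ we have $\omega=V_{mm}$, so that $\sum_ly_l\omega^lAe_m=\delta_{jm}$. This cancels the poles with $m\ne j$, and the factor $\omega-V_{jj}$ cancels those with $m=j$. Thus $y(s)A\mathcal M(s)$ is entire, and its modulus at $s_0$ is $\pi|c_{k,j}|$. By the residue theorem,

$$\Phi(s_0)|c_{k,j}|\le\Big|\int_{\operatorname{Re}s=-2}PA\mathcal M\,ds\Big|+\Big|\int_{\operatorname{Re}s=\sigma}PA\mathcal M\,ds\Big|.\tag{A.7}$$

In the first term, split the integral defining $A\mathcal M$ at $u=1$. By the Cauchy–Schwarz inequality, the part over $(0,1)$ is at most $C\|F\|_\Sigma$ on $\operatorname{Re}s=-2$. The part over $(1,\infty)$ is entire and bounded in vertical strips, so its line can be moved to $\operatorname{Re}s=0$. There it too is at most $C\|F\|_\Sigma$. By (A.6), the first term in (A.7) is at most $C\|F\|_\Sigma$.

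For the second term, put $J=q(\sigma+3)$. The functional equation of $\Gamma$ and the bound $|\Gamma(1+iqt)|\le C(1+|t|)^{1/2}e^{-\pi q|t|/2}$ give

$$|P(s)|\le C(J+q|t|)^J\le(CN)^Je^{\pi|t|/16},\qquad\operatorname{Re}s=\sigma.$$

By (A.5), the second term is at most

$$C\mathcal E\,T^{-\sigma}(CN)^J=C(MN)^{2q}e^{6N}(CN)^{3q}(C/M)^{q\sigma}\|F\|_I.$$

Since $\sigma\ge N\ge4$, we can fix $M$ so that this is at most $e^{-N}\|F\|_I$ for every $N$.

Put $\Delta=\|F\|_\Sigma+e^{-N}\|F\|_I$, so that $\Delta^2\le2\|F\|_{\Sigma+\epsilon I}^2$. As $\Phi(s_0)\ge(qk)!/(k+3)^{3q+2}$, we obtain

$$|c_k|\le C^{k+1}\Delta/(qk)!,\qquad k\le N.\tag{A.8}$$

*Step 4.* Let $u$ be real with $|u|\le e^{-8}T$. By (A.8), the terms $c_ku^k$ with $k\le N$ contribute at most $C\Delta\exp(C|u|^{1/q})$. By (A.4), the others contribute at most $C\mathcal Ee^{-8N}\le C\Delta$. Since $Nu^2/T^2\le|u|^{1/q}$, it follows that

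$$|F(u)|\le C\Delta\exp(C|u|^{1/q}).$$

For real $|u|>e^{-8}T$ we have $N\le C|u|^{1/q}$. The same bound then follows from (A.3) and $\|F\|_I\le e^N\Delta$. As $q\ge2$, the lemma is proved. ∎

### A.3 Existence in Theorem 2

We first work on the ball of radius $\ell$ from Lemma 2 and construct a covariance function whose range is bounded independently of $\epsilon$. A hat denotes a spectral density, $\hat K(\xi)=(2\pi)^{-d}\int e^{-i\xi\cdot x}K(x)\,dx$. Fix a radial bump $\chi$ that equals 1 on $|x|\le1$ and vanishes on $|x|\ge2$.

*Step 1: A reserve of positive definiteness.* Let $\psi$ be the product of $\chi*\chi$ and the covariance function with spectral density $\exp(-2B|\xi|^{1/2})$. Then $\psi$ is radial and supported in $|x|\le4$. Its spectral density is a constant times the convolution of $\hat\chi^2$ with $\exp(-2B|\xi|^{1/2})$. Since $|\xi|^{1/2}$ is subadditive,

$$c\exp(-2B|\xi|^{1/2})\le\hat\psi(\xi)\le C\exp(-2B|\xi|^{1/2}).$$

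Write $\psi(x)=\int_0^\infty\Omega(u|x|)\nu(u)\,du$. By Lemma 2, there is a constant $\eta>0$ such that

$$\eta\int_{\mathbb R} w(u)\nu(|u|)|F(u)|^2du\le\tfrac12\|F\|^2_{\Sigma+\epsilon I}$$

for all the sums $F$ in that lemma. Equivalently, the matrix function

$$x\mapsto\int_0^\infty\cos(ux)\,w(u)\{\tfrac12S_\epsilon(u)-\eta\nu(u)I\}\,du$$

is positive definite on $(-2\ell,2\ell)$.

*Step 2: Extension.* A continuous matrix-valued positive definite function on a symmetric interval is the restriction of the Fourier transform of a finite positive semidefinite matrix measure. This is the theorem of Krein (1940); for the operator-valued case see Bakonyi (2002).

Our function is real and even. We may therefore take the real part of the measure and fold it onto $[0,\infty)$. Adding $\frac12wS_\epsilon\,du$ gives a real matrix measure $\mu\succeq\frac12wS_\epsilon\,du$ with

$$\int\cos(ux)\,\mu(du)=\int_0^\infty\cos(ux)\,w\,(S_\epsilon-\eta\nu I)\,du,\qquad|x|<2\ell.$$

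Setting $x=0$ shows that the total variation of $\mu$ is at most $C$. Now use the identity

$$\frac{1-\cos ux}{w(u)}=1-\cos ux+\int_0^{|x|}(|x|-v)\cos uv\,dv,$$

and average over directions, as in the turning bands method (Matheron 1973). For $x\in\mathbb R^d$ with $|x|<2\ell$, we get

$$\gamma_\epsilon(|x|)=\eta\{\psi(0)-\psi(x)\}I+\int\frac{1-\Omega(u|x|)}{w(u)}\,\mu(du).\tag{A.9}$$

Here and below, integrands are defined at $u=0$ by continuity.

*Step 3: Smoothing by self-similarity.* The measure $\mu$ may be irregular. Let $H(v)=\operatorname{diag}(v^{\alpha_j/2})$, so that

$$\gamma_\epsilon(r)=H(v)^{-1}\gamma_\epsilon(vr)H(v)^{-1}.$$

Insert (A.9) on the right and average over $v$ against a probability density $\phi$ on $[1,2]$ that is a bump. Define

$$\Psi(x)=\int\phi(v)H(v)^{-2}\psi(vx)\,dv,\qquad W_{jk}(x)=\int\phi(v)v^{-(\alpha_j+\alpha_k)/2}\,\Omega(v|x|)\,dv.$$

With $\circ$ denoting the entrywise product, we obtain

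$$\gamma_\epsilon(|x|)=\eta\{\Psi(0)-\Psi(x)\}+\int\frac{W(0)-W(ux)}{w(u)}\circ\mu(du),\qquad|x|\le\ell.\tag{A.10}$$

The function $\Psi$ is supported in $|x|\le4$ and satisfies

$$\hat\Psi(\xi)\succeq c\exp(-2B|\xi|^{1/2})I.\tag{A.11}$$

The entries of $\hat W$ are bumps supported in $1\le|\xi|\le2$. Hence $W$ is entire, and $|W(x)|\le C\exp(-c|x|^{2/3})$ for real $x$. Near the origin, $W(x)=W(0)-W_2|x|^2+O(|x|^4)$. The matrix $W_2$ is positive semidefinite, because its entries are $(2d)^{-1}\int\phi(v)v^{2-(\alpha_j+\alpha_k)/2}dv$.

*Step 4: Truncation.* For $0<\rho\le\frac12$ and $R_0\ge2$, set

$$K_{\rm hi}(x)=\int_{[\rho,\infty)}\frac{W(ux)}{w(u)}\circ\mu(du),$$

$$K_{\rm lo}(x)=\int_{[0,\rho)}\frac{W(ux)-W(0)+W_2u^2|x|^2}{w(u)}\circ\mu(du),$$

$$K_0(x)=\eta\Psi(x)+\chi(x/R_0)K_{\rm hi}(x)+\chi(x)K_{\rm lo}(x).$$

The function $K_0$ is continuous and radial, and it vanishes for $|x|\ge2R_0$. By (A.10), on $|x|\le\ell$ it equals $C_0-\gamma_\epsilon(|x|)+C_2|x|^2$, where

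$$C_2=W_2\circ\int_{[0,\rho)}(1+u^2)\,\mu(du).$$

This matrix is positive semidefinite by the Schur product theorem.

The function $K_{\rm hi}$ is an integrable covariance function, being a mixture of the functions $\Omega(uv|x|)$ with weights $H(v)^{-1}\mu(du)H(v)^{-1}/w(u)$. We have $\mu\succeq\frac12wS_\epsilon\,du$, and the averaging in Step 3 leaves $S_\epsilon(u)\,du$ unchanged. Therefore

$$\hat K_{\rm hi}(\xi)\succeq\tfrac12f_\epsilon(\xi)\,1\{|\xi|\ge2\rho\}.$$

It remains to bound two errors. First, the entire function $K_{\rm lo}$ is at most $C\rho^2$ on the complex ball of radius 3. By Cauchy's estimates, $\chi K_{\rm lo}$ is a bump whose transform is at most

$$C\rho^2\exp(-c|\xi|^{2/3}).\tag{A.12}$$

Second, for $u\ge\rho$, consider the transform of $W(ux)\{1-\chi(x/R_0)\}$.

- If $|\xi|\le4u$, bound it by the $L^1$ norm, which is at most $Cu^{-d}\exp\{-c(uR_0)^{2/3}\}$.
- If $|\xi|>4u$, the transform of $W(ux)$ vanishes at $\xi$. That transform is supported in the ball of radius $2u$ and has $L^1$ norm at most $C$. Its convolution with $R_0^d\hat\chi(R_0\,\cdot)$ is therefore at most $CR_0^d\exp\{-c(R_0|\xi|)^{2/3}\}$.

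Integrating against $\mu/w$ shows that the transform of $\{1-\chi(x/R_0)\}K_{\rm hi}(x)$ is at most

$$C\rho^{-2}(\rho^{-d}+R_0^d)\exp\{-c(\rho R_0)^{2/3}\}\exp(-c|\xi|^{2/3}).\tag{A.13}$$

Choose $\rho$ small and then $R_0$ large, both independently of $\epsilon$. By (A.11), $\eta\hat\Psi$ then dominates the sum of the errors (A.12) and (A.13). Thus $\hat K_0\succeq\hat K_{\rm hi}\succeq0$, and $K_0$ is a covariance function.

Finally, put $K(|x|)=H(1/\ell)K_0(\ell x)H(1/\ell)$. This has the form (2.4) with

$$R=2R_0/\ell\le C\{\log(2+1/\epsilon)\}^\kappa,$$

which completes the proof of Theorem 2. The rescaling leaves $f_\epsilon$ unchanged, so we also have

$$\hat K(\xi)\succeq\tfrac12f_0(\xi),\qquad|\xi|\ge1.\tag{A.14}$$

### A.4 The Upper Bound in Theorem 1

On a grid, aliasing supplies the positive definiteness that $\epsilon I$ supplied above. Put $\epsilon_1=c_1n^{-d-2}$, where $c_1\le1$ is a small constant. If $\epsilon\ge\epsilon_1$, Theorem 2 and the construction following (2.4) give the result. Suppose then that $\epsilon<\epsilon_1$, and let $K$ be the function constructed in Section A.3 for $\epsilon_1$. Its range is at most $C\Lambda^\kappa$.

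Let $\mathbf e$ be the first coordinate vector of $\mathbb R^d$. For $\zeta\in[-\pi,\pi]^d$, the numbers $r_k=|\zeta+2\pi k\mathbf e|$, $k=1,\dots,p$, are distinct and at least $\pi$. Distinct powers of $r$ form a Chebyshev system on $(0,\infty)$. So if $AD(r_k)z=0$ for every $k$, then $A$ annihilates the part of $z$ belonging to each exponent, and (2.2) gives $z=0$. By compactness,

$$\sum_{k=1}^pf_0(\zeta+2\pi k\mathbf e)\succeq cI.$$

Now use Poisson summation, (A.14) and the relation $f_0(n\zeta)=n^{-d}H(1/n)f_0(\zeta)H(1/n)$. They give

$$\sum_{x\in n^{-1}\mathbb Z^d}K(|x|)e^{-in\zeta\cdot x}=(2\pi n)^d\sum_{k\in\mathbb Z^d}\hat K\{n(\zeta+2\pi k)\}\succeq cH(1/n)^2\succeq cn^{-2}I\tag{A.15}$$

for almost every $\zeta$. By continuity, the lower bound on the left side holds for every $\zeta$. The constant $c$ does not depend on $c_1$.

Define

$$K^\sharp(r)=K(r)+\{\gamma_{\epsilon_1}(r)-\gamma_\epsilon(r)\}\,1\{r\le1\}.$$

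The added term changes the left side of (A.15) by at most $C\epsilon_1n^d=Cc_1n^{-2}$ in norm. For $c_1$ small, $K^\sharp$ is therefore positive definite on the grid. It has the form (2.4) for $\epsilon$, with the same $C_2$ and $R$ as $K$. Making it periodic and adding the random plane gives an embedding with $L\le R+2\le C\Lambda^\kappa$. ∎
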